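\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}

\title{\bf The Sharp Threshold for Clustering Layers\\ of a Diverse Multiplex Network with Many Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the DIverse MultiPLEx (DIMPLE) model, $L$ networks on $n$ common nodes fall into $M$ groups. Each group has its own $K$ communities, and each layer has its own well-conditioned matrix of block probabilities of scale $\rho$. Noroozi and Pensky (2022) recovered the groups exactly when $n\rho\gg K^2$, $n\rho\gtrsim\log n$ and a self-representation condition holds. Later work weakened the sparsity requirement but left the optimal dependence on $K$ open. For a fixed number of equally likely groups, equally likely communities and $L^3\log L\ll K\le\sqrt n$, we show that the minimax threshold for perfect clustering of layers is
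\[
n\rho=\bigl(2MK^3L^{-1}\log L\bigr)^{1/4},
\]
including the constant. It is attained by a polynomial-time algorithm with no tuning parameters. At this threshold almost every node is isolated in every layer. We also treat all smaller $K\ge2$: when $KL\log L=O(n)$, we determine the threshold up to a factor $\log K$, and we show that $n\rho\gg\min\{K^{3/4}(\log L/L)^{1/4},K/\sqrt L\}$ suffices in polynomial time.
\end{abstract}

\section{Introduction}

A multiplex network records several kinds of relations among one set of nodes, with one layer for each kind. The layers need not agree on how the nodes split into communities. In a trade network, for instance, different classes of goods may produce different trading blocs. Before layers are pooled, one therefore has to decide which of them share a community structure. This task is called between-layer clustering.

The DIMPLE model of Pensky and Wang \cite{PW} formalizes the task. Every layer is a Stochastic Block Model (SBM), and layers in one group have the same $K$ communities, but their block probabilities may be unrelated. The main theorem of Noroozi and Pensky \cite{NP} states that Sparse Subspace Clustering (SSC) finds the groups without error if the sparsity factor $\rho$ satisfies $n\rho\gg K^2$ and $n\rho\gtrsim\log n$, and if each layer can be represented through the others in its group. Pensky \cite{P25} later pooled the layers and, for bounded dimension, reached $n\rho\ge L^{-1/2}\,\mathrm{polylog}\,n$.

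In this paper we find how the threshold depends on $K$. For fixed $M$, the results are as follows.

\begin{enumerate}
\item If $K\gg L\log L$, perfect clustering is possible in polynomial time once $n\rho$ exceeds an explicit constant times $K^{3/4}(\log L/L)^{1/4}$ (Theorem~\ref{th:links}). Neither $n\rho\gtrsim\log n$ nor the representation condition is needed.
\item If $L^3\log L\ll K\le\sqrt n$, no estimator improves on this condition, even in the constant (Theorem~\ref{th:lower}).
\item For smaller $K$, the condition $n\rho\gg K/\sqrt L$ suffices in polynomial time, and $n\rho\gg K\log K/L$ suffices for exhaustive search, provided each layer has enough edges (Theorem~\ref{th:pool}). Together with the lower bound, this locates the threshold up to a factor $\log K$.
\end{enumerate}

The exponent $3/4$ arises because the groups can be found without estimating any communities or subspaces. The average degree of a layer is of order $d\asymp n\rho/K$. Two layers in one group form about $Kd^4/2$ or more four-cycles of a certain type, while two layers in different groups form only $O(d^4)$. For large $K$, a single such cycle is a reliable sign that two layers belong together, and it is enough that these cycles connect each group.

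Section~\ref{sec:model} describes the model and earlier results. Section~\ref{sec:methods} gives the algorithms, and Section~\ref{sec:theory} states the guarantees and the lower bound. Section~\ref{sec:disc} discusses what remains open. The proofs are in Appendix~\ref{sec:proofs}.

\section{The DIMPLE model}\label{sec:model}

\subsection{Review of the model}

Let $c:[L]\to[M]$ assign layers to groups, where $[N]=\{1,\dots,N\}$. As in \cite{NP}, the community labels $z^{(m)}(i)$, $m\in[M]$, $i\in[n]$, are drawn independently from a distribution $\pi=(\pi_1,\dots,\pi_K)$. Let $Z^{(m)}\in\{0,1\}^{n\times K}$ be the corresponding membership matrices. Layer $l$ has a symmetric matrix $B^{(l)}\in[0,1]^{K\times K}$ and connection probabilities
\[
P^{(l)}=Z^{(m)}B^{(l)}(Z^{(m)})^T,\qquad m=c(l).
\]
We observe symmetric matrices $A^{(l)}$ with zero diagonals. Given the labels, the entries $A^{(l)}_{ij}\sim\mathrm{Bernoulli}(P^{(l)}_{ij})$, $i<j$, $l\in[L]$, are independent. We call a triple $(l,i,j)$ with $i<j$ a \emph{slot}, and an \emph{edge} if $A^{(l)}_{ij}=1$. An estimator $\hat c$ is \emph{perfect} if it induces the same partition of $[L]$ as $c$.

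\subsection{Notation}

The spectral, Frobenius, nuclear and entrywise $\ell_1$ norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $|\cdot|_1$, and $\langle X,Y\rangle=\Tr(X^TY)$. Limits are taken as $n\to\infty$ and $L=L_n\to\infty$, where $L$ may grow arbitrarily slowly. The parameters $K$, $M$ and $\rho$ may depend on $n$. We write $a\ll b$ for $a=o(b)$, and ``with high probability'' means with probability tending to one. The letter $C$ denotes constants that depend only on the constants in the assumptions and on $\eps$.

\subsection{Review of the existing results}\label{sec:review}

Pensky and Wang \cite{PW} estimate a subspace from each layer and cluster the estimates. As reported in \cite{NP}, the proportion of misclustered layers is $O(K^2/(n\rho))$.

Noroozi and Pensky \cite[Theorems 1 and 2]{NP} obtain perfect clustering. Their Assumption A5 requires each centered and normalized probability matrix to be a linear combination of the others in its group, with coefficients of $\ell_1$ norm at most $\aleph$, where $\aleph\ge1$. Their conditions include
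\begin{equation}\label{eq:NP}
n\rho\gg K^2\aleph^4,\qquad n\rho\gtrsim\log n,\qquad K^2\log n\ll n,
\end{equation}
and their probability bound, for a fixed exponent, requires $L$ to be polynomial in $n$. Other layer-by-layer methods are shown to be perfect in \cite{P24a,P24b}. In particular, \cite{P24a} needs no representation condition, but it retains $n\rho\gtrsim\log n$.

The weakest sparsity conditions known to us are those of Pensky \cite{P25}, whose tensor method is perfect when $n\rho\sqrt L$ and $n\rho\min(n,L)$ exceed powers of $\log n$. The papers \cite{P24a,P25} cover the wider class of signed random dot product graphs. They assume latent positions in the unit ball with covariance eigenvalues bounded below, so the dimension $K$ is bounded as long as their constants are fixed.

For one group with two communities, Lei, Zhang and Zhu \cite{LZZ} show that, up to logarithms, $n\rho L$ governs the statistical limit of community detection and $n\rho\sqrt L$ governs the low-degree limit. When the layers of a group have equal or proportional block matrices, see \cite{JLLX,WLZ}, and see \cite{LLX} for optimal error exponents. None of these works identifies the optimal dependence on $K$ in the DIMPLE model.

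\section{Between-layer clustering procedures}\label{sec:methods}

\subsection{Linking layers by four-cycles}

A \emph{link} between layers $l\ne l'$ is a cycle on four distinct nodes $i,a,j,a'$ with
\[
A^{(l)}_{ia}=A^{(l)}_{aj}=A^{(l')}_{ja'}=A^{(l')}_{a'i}=1 .
\]
The expected number of links is close to $\frac12\|P^{(l)}P^{(l')}\|_F^2$. This quantity is large for any two well-conditioned layers of one group. In contrast, two such layers may have no common edges at all.

Links also occur between groups when the network is dense enough. We avoid them by using only as many edges as are needed.

\begin{algo}[Clustering by links]\label{alg:links}\ \\
{\bf Input:} Matrices $A^{(l)}$, $l\in[L]$; number of groups $M$.\\
{\bf Output:} A partition of $[L]$.\\
{\bf 1:} Give each edge an independent uniform mark in $[0,1]$.\\
{\bf 2:} Insert the edges in increasing order of their marks. Maintain the graph on $[L]$ that joins two layers if the inserted edges contain a link between them.\\
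{\bf 3:} Stop when this graph first has at most $M$ components, or when no edges remain. Return its components.
\end{algo}

Cycle counts are a familiar tool for testing in block models \cite{MNS,JKL} and for comparing two networks \cite{JKLM}. Closest in spirit is the observation of Chin, Mossel, Sohn and Wein \cite[Theorem 1.8]{CMSW} that triangles distinguish one SBM with many communities from an Erd\H{o}s--R\'enyi graph well below the recovery threshold.

\subsection{Pooling the layers}

When $L$ is large compared with $K$, we first estimate the span of all community indicators. Fix disjoint sets $V_1,V_2$ of $\bar n=\lfloor n/2\rfloor$ nodes each, and write $A^{(l)}_{12},A^{(l)}_{22},P^{(l)}_{12},P^{(l)}_{22}$ for the corresponding blocks. With $\underline c$ as in Assumption A2 below, put
\[
b=\frac{2MK}{\underline c\,\bar n},\qquad
\mathcal X=\{X\in\mathbb R^{V_2\times V_2}:\ 0\preceq X\preceq I,\ X_{ii}\le b\text{ for all }i\}.
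\]
For a binary vector $\eta$ with $D$ ones, let $W(\eta)=(\eta\eta^T-\diag(\eta))/(D-1)$ if $D\ge2$, and $W(\eta)=0$ otherwise. For $v=1,2$, let $\mathcal H_v$ consist of the orthogonal projections whose diagonal entries are at most $b$ and whose range is spanned by the class indicators of $M$ maps $V_v\to[K]$.

\begin{algo}[Clustering after pooling]\label{alg:pool}\ \\
{\bf Input:} Matrices $A^{(l)}$, $l\in[L]$; numbers $K$, $M$, $\underline c$.\\
{\bf Output:} A partition of $[L]$.\\
{\bf 1:} Find $\wh X$ in one of two ways.\\
\hspace*{1em}(a) Let $W$ be the sum of $W(\eta)$ over all rows $\eta$ of all $A_{12}^{(l)}$. Maximize $\langle W,X\rangle$ over $\mathcal X$, up to an additive error of one.\\
\hspace*{1em}(b) Let $(\wh G,\wh X)$ maximize $\sum_l\|GA^{(l)}_{12}X\|_*$ over $\mathcal H_1\times\mathcal H_2$.\\
{\bf 2:} Let $\wh\Pi_l$ be the projection on the $K$ leading singular vectors of $\wh XA^{(l)}_{22}\wh X$.\\
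{\bf 3:} Join $l$ and $l'$ if $\|\wh\Pi_l-\wh\Pi_{l'}\|_F^2\le K/4$. Return the components.
\end{algo}

Version (a) is a semidefinite program and runs in polynomial time. Version (b) is an exhaustive search. The matrix $W$ is a degree-normalized form of the bias-adjusted sum of squares of Lei and Lin \cite{LL}. The normalization is needed in our analysis because expected degrees may differ by a factor $\sqrt K$. The set $\mathcal X$ is a variant of the Fantope relaxation \cite{VCLR}, and our use of Grothendieck's inequality follows \cite{GV}. Node splitting is also used in \cite{LLX}.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Assumptions}

Let $\kappa\ge1$ and $\underline c,\bar c>0$ be constants, and let $L_m$ be the size of group $m$.

\medskip
\noindent{\bf A1.} All singular values of all matrices $B^{(l)}$ lie in $[\rho,\kappa\rho]$.

\noindent{\bf A2.} $K\ge2$ and $\underline c/K\le\pi_k\le\bar c/K$ for all $k$.

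\noindent{\bf A3.} $L_*=\min_mL_m\ge\max(2,\underline cL/M)$.
\medskip

After rescaling $\rho$ by a constant, A1 is equivalent to the first two assumptions of \cite{NP}. It allows indefinite matrices and imposes no relation between layers. Assumptions A2 and A3 are the balance conditions of \cite{NP}. In the upper bounds, $c$ and the $B^{(l)}$ are arbitrary and nonrandom. Random choices independent of the community labels are covered by conditioning. Define
\[
d=n\rho\min_k\pi_k\asymp\frac{n\rho}{K},\qquad d_*=\left(\frac{2\log L}{K(L_*-1)}\right)^{1/4}.
\]

\subsection{Between-layer clustering precision guarantees}

\begin{theorem}\label{th:links}
Let A1--A3 hold, and let $ML\log L\ll K$ and $K\log K\ll n$. If $d\ge(1+\eps)d_*$ for a fixed $\eps>0$, then Algorithm~\ref{alg:links} is perfect with high probability.
\end{theorem}

The next statement has no lower bound on $K$ beyond $K\ge2$.

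\begin{theorem}\label{th:pool}
Let A1--A3 hold, and let $M^2K\log n\ll n$ and $nd\gg M^2K\log L$. Algorithm~\ref{alg:pool} is perfect with high probability
\begin{enumerate}
\item[(a)] in version (a), if $L\min(1,d^2)\gg M^4$;
\item[(b)] in version (b), if $Ld\gg M^5\log K$ and $nd\gg M^5K$.
\end{enumerate}
\end{theorem}

For fixed $M$, the sparsity conditions in part (a) read $n\rho\gg K/\sqrt L$ and $n^2\rho\gg K^2\log L$. All hypotheses of part (a) then follow from those of \cite{NP}. If $K$ is also fixed and $L$ is polynomial in $n$, they follow from the sparsity conditions of \cite{P25}.

\subsection{Optimality}

In this subsection $M\ge2$ is fixed, the $c(l)$ are independent and uniform on $[M]$, $\pi_k=1/K$, and $2\le K\le\sqrt n$. Thus $d=n\rho/K$, and $L_*=(1+o(1))L/M$ with high probability. Fix $\eps\in(0,1)$.

\begin{theorem}\label{th:lower}
Suppose that $Ld\to0$ and $Kd^4L\le2(1-\eps)M\log L$. There exist matrices $B^{(l)}$, each equal to $\rho$ times a symmetric permutation matrix, for which every estimator is perfect with probability tending to zero. This holds even if the estimator knows all the $B^{(l)}$.
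\end{theorem}

Call perfect clustering \emph{achievable} if some estimator is perfect with high probability for every choice of matrices satisfying A1. Call it \emph{impossible} if, for some such choice, every estimator is perfect with probability tending to zero.

\begin{corollary}\label{cor}
Let $r_n=(2MK^3L^{-1}\log L)^{1/4}$.
\begin{enumerate}
\item[(a)] Let $L^3\log L\ll K$. Perfect clustering is achievable in polynomial time if $n\rho\ge(1+\eps)r_n$, and impossible if $n\rho\le(1-\eps)r_n$.
\item[(b)] Let $KL\log L=O(n)$. Perfect clustering is
\[
\begin{array}{ll}
\text{impossible}&\text{if }\ n\rho\ll\min(r_n,\ K/L),\\[2pt]
\text{achievable}&\text{if }\ n\rho\gg\min(r_n,\ K\log K/L),\\[2pt]
\text{achievable in polynomial time}&\text{if }\ n\rho\gg\min(r_n,\ K/\sqrt L).
\end{array}
\]
\end{enumerate}
\end{corollary}

For example, let $K\asymp n^{1/3}$ and $L\asymp n^{1/10}$. Condition \eqref{eq:NP} requires $n\rho\gg n^{2/3}$, whereas the threshold is of order $n^{9/40}(\log n)^{1/4}$.

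At the threshold in part (a) one has $Ld\to0$, so all layers together contain $o(n)$ edges with high probability. The layers are clustered without error although almost no node has an edge.

\begin{remark}
Over balanced assignments $c$, the representation condition of \cite{NP} cannot lower the threshold by more than a constant factor. In Theorem~\ref{th:lower} all connection probabilities are $0$ or $\rho$. The observer can therefore split each layer at random into two conditionally independent copies with parameter $\rho'$, where $(1-\rho')^2=1-\rho$. The resulting $2L$ layers satisfy that condition with $\aleph=1$, and clustering them would cluster the original layers.
\end{remark}

\section{Discussion}\label{sec:disc}

Under the conditioning and balance assumptions of \cite{NP}, the cost of many communities in between-layer clustering is $K^{3/4}$ rather than $K^2$. The proofs also explain the constant. In the least favorable model, the data carry essentially the information of one Erd\H{o}s--R\'enyi graph on each group of layers, with edge probability $Kd^4/2$. The threshold is the connectivity threshold of these graphs.

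Our guarantees concern new algorithms, and we do not claim that SSC attains them. The exact constant is proved only in the range of Corollary~\ref{cor}(a). Beyond that range, a factor $\log K$ separates the statistical bounds, and we have no lower bound showing that the polynomial-time condition is optimal. The powers of $M$ in Theorem~\ref{th:pool} are not optimized, so for rapidly growing $M$ some cases covered by \cite{NP} fall outside our theorems.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:links}}

The edges with marks at most $\tau=(1+\eps)d_*/d$ form a DIMPLE network with matrices $\tau B^{(l)}$. Suppose the components of its link graph are exactly the groups. Then the algorithm stops by time $\tau$. Its output refines the true partition and has at most $M$ classes, so it is perfect. It therefore suffices to study the full link graph when $d=(1+\eps)d_*$. In that case
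\begin{equation}\label{eq:small}
L^2d^4\le CML\log L/K\to0 .
\end{equation}

\emph{Links between groups.} For distinct $i,a,j$, averaging over the labels gives
\[
\EE\,P^{(l)}_{ia}P^{(l)}_{aj}=\sum_k\pi_k(B^{(l)}\pi)_k^2\le(\kappa\rho\max_k\pi_k)^2\le Cd^2/n^2 .
\]
Different groups have independent labels. Hence the expected total number of links between different groups is at most $CL^2d^4\to0$.

\emph{Links within a group.} Since $M\le K$ and $K\log K\ll n$, the Chernoff bound shows that, with high probability, all communities have sizes $(1+o(1))n\pi_k$, uniformly over $k$ and $m$. Condition on such labels. Put $S_l=n\diag(\pi)^{1/2}B^{(l)}\diag(\pi)^{1/2}$, whose singular values are at least $d$. The number of quadruples of distinct nodes with prescribed labels $k_1,\dots,k_4$ is $(1+o(1))\prod_rn\pi_{k_r}$, uniformly. Since all probabilities are nonnegative, the expected number of links between two layers of one group is
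\begin{equation}\label{eq:mean}
(1+o(1))\tfrac12\Tr(S_l^2S_{l'}^2)=(1+o(1))\tfrac12\|S_lS_{l'}\|_F^2\ge(1-o(1))Kd^4/2 .
\end{equation}

Fix a group of size $N$ and a subset of it of size $s\le N/2$. Let $\alpha$ range over the potential links between the subset and the rest of the group, and let $E_\alpha$ be the event that the four slots of $\alpha$ are edges. Janson's inequality \cite{JLR} states that
\[
\PP(\text{no }E_\alpha\text{ occurs})\le e^{-\mu+\Delta/2},\qquad
\mu=\sum_\alpha\PP(E_\alpha),\quad\Delta=\sum_\alpha\PP(E_\alpha)\sum_{\beta\sim\alpha}\PP(E_\beta\mid E_\alpha),
\]
where $\beta\sim\alpha$ means that $\beta\ne\alpha$ and that they share a slot.

All $P^{(l)}$ in the group have norm at most $Cd$. They have a common range, and the projection on it has diagonal entries at most $CK/n$. So every entry of a product of $k\le3$ of these matrices is at most $CKd^k/n$. If $\beta\sim\alpha$, the slots of $\beta\setminus\alpha$ form one or two paths with endpoints among the nodes of $\alpha$. Summing over its interior nodes, a path of length $k$ contributes at most $CKd^k/n$. The shared slots determine both layers of $\beta$, unless both slots of one layer are unshared. In that case there are at most $L$ choices for this layer, and the path has length at least two. By \eqref{eq:small},
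\[
\sum_{\beta\sim\alpha}\PP(E_\beta\mid E_\alpha)\le C(K/n)(d+Ld^2)=o(1).
\]
Put $u=s(N-s)/(N-1)\ge\max(1,s/2)$. By \eqref{eq:mean} and the definition of $d_*$, the probability that no link crosses the cut is at most $L^{-(1+\eps)u}$ for large $n$.

Concavity of the logarithm gives $\log s\ge\frac{s-1}{N-1}\log N$, and hence $\binom Ns\le(eN/s)^s\le e^sN^u$. The probability that some group is disconnected is therefore at most
\[
\sum_m\ \sum_{1\le s\le L_m/2}e^s(L_m/L)^uL^{-\eps u}\le\sum_m\frac{L_m}{L}\sum_{s\ge1}(eL^{-\eps/2})^s\to0 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:pool}}

Let $H_{v,m}$ be the projection on the span of the community indicators of group $m$ restricted to $V_v$. Let $H_v$ be the projection on the sum of these $M$ spaces. The next three lemmas are proved in Section~\ref{sec:suppl}.

\begin{lemma}\label{lem:geom}
Under the assumptions of Theorem~\ref{th:pool}, the following hold with high probability. Community $k$ of each group has between $\frac34\bar n\pi_k$ and $\frac54\bar n\pi_k$ nodes in each $V_v$. The diagonal entries of $H_1$ and $H_2$ are at most $b$. Finally, $\|H_{2,m}-H_{2,m'}\|_F^2\ge K/2$ for all $m\ne m'$.
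\end{lemma}

\begin{lemma}\label{lem:conc}
Let $\eta_f$ be independent Bernoulli variables with $\sum_f\EE\eta_f\le v$, and let $y_f$ be elements of a normed space with norms at most $\beta$. Then $S=\|\sum_f(\eta_f-\EE\eta_f)y_f\|$ satisfies $\PP\{S>\EE S+2\beta(\sqrt{vx}+x)\}\le e^{-x}$ for all $x>0$.
\end{lemma}

\begin{lemma}\label{lem:star}
Let $\eta$ have independent Bernoulli coordinates with means $p_i\le\bar p$. Put $\mu=\sum_ip_i$ and $w=\EE(1+\sum_i\eta_i)^{-1}$. Then
\[
w\ge(1+\mu)^{-1},\qquad\EE|W(\eta)|_1^2\le2\mu^2,\qquad|\EE W(\eta)-wpp^T|_1\le3\bar p\min(1,\mu).
\]
\end{lemma}

Condition on labels for which Lemma~\ref{lem:geom} holds. Then $P_{12}^{(l)}$ and $P_{22}^{(l)}$ have rank $K$, their nonzero singular values lie in $[d/C,Cd]$, and their row space is the range of $H_{2,c(l)}$. Their entries are at most $\kappa\rho\le CKd/n$ and sum to at most $Cnd$. Let $p_{la}$ be row $a$ of $P^{(l)}_{12}$, written as a column, and let $\mu_{la}$ be the sum of its entries. Then
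\begin{equation}\label{eq:rows}
\|p_{la}\|^2\le CKd^2/n,\qquad\sum_a\mu_{la}\le Cnd,\qquad\sum_a\mu_{la}^2\le Cnd^2 .
\end{equation}
We first show that, in both versions,
\begin{equation}\label{eq:goal}
\delta:=K^{-1}\max_m\langle H_{2,m},I-\wh X\rangle\to0\quad\text{in probability.}
\end{equation}

\emph{Version (a).} Let $w_{la}$ be the weight of Lemma~\ref{lem:star} for row $a$ of layer $l$. Put
\[
\Sigma=\sum_{l,a}w_{la}p_{la}p_{la}^T,\qquad\Delta=\sup_{X\in\mathcal X}|\langle W-\Sigma,X\rangle| .
\]
Every $X\in\mathcal X$ is a Gram matrix of vectors of squared length at most $b$. Grothendieck's inequality (see \cite{GV}) thus gives $|\langle Y,X\rangle|\le2b\max_{x,y}x^TYy$ for any $Y$, where $x,y$ range over sign vectors. The summands of $W$ are independent. Symmetrization, the bound on the maximum of $2^n$ sub-Gaussian variables, and Lemma~\ref{lem:star} give
\[
\EE\max_{x,y}x^T(W-\EE W)y\le C\sqrt n\Bigl(\sum_{l,a}\mu_{la}^2\Bigr)^{1/2}\le Cnd\sqrt L .
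\]
Also $|X_{ij}|\le b$ and $|\EE W-\Sigma|_1\le C\rho nL\min(1,d)$. Hence
\begin{equation}\label{eq:Delta}
\EE\Delta\le CMK\bigl[d\sqrt L+\rho L\min(1,d)\bigr].
\end{equation}
Since $H_2\in\mathcal X$ and $H_2\Sigma=\Sigma$, the choice of $\wh X$ gives $\langle\Sigma,I-\wh X\rangle\le2\Delta+1$. Consequently each group $m$ contains a layer $l$ with
\[
\sum_aw_{la}g_a\le(2\Delta+1)/L_*,\qquad g_a=p_{la}^T(I-\wh X)p_{la}\in[0,CKd^2/n].
\]
For this layer, the Cauchy--Schwarz inequality and \eqref{eq:rows} yield
\[
d^4\langle H_{2,m},I-\wh X\rangle^2\le C\Bigl(\sum_ag_a\Bigr)^2\le C\sum_aw_{la}g_a\sum_a(1+\mu_{la})g_a\le C\,\frac{\Delta+1}{L_*}\,Kd^2(1+d).
\]
Using \eqref{eq:Delta}, $d\sqrt L\to\infty$ and $(1+d)\min(1,d)\le2d$, we obtain
\[
\EE\delta^2\le CM^2\left(\frac{1+d}{d\sqrt L}+\frac Kn\right)\to0 .
\]

\emph{Version (b).} For a fixed pair $(G,X)$, let $S(G,X)=\sum_l\|G(A_{12}^{(l)}-P_{12}^{(l)})X\|_*$. Each Bernoulli variable multiplies a matrix of rank at most one and norm at most $b$. Each term has rank at most $MK$, so comparison with the Frobenius norm gives $\EE S\le CbL\sqrt{MKnd}$. There are at most $K^{nM}$ pairs. By Lemma~\ref{lem:conc} with $x=2nM\log K$, with high probability
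\[
\max_{G,X}S(G,X)\le\Delta':=Cb\bigl(L\sqrt{MKnd}+n\sqrt{MLd\log K}+nM\log K\bigr).
\]
Put $T_l=((P_{12}^{(l)})^TP_{12}^{(l)})^{1/2}\succeq(d/C)H_{2,c(l)}$. Then $\|H_1P_{12}^{(l)}H_2\|_*=\Tr T_l$, whereas
\[
\|\wh GP_{12}^{(l)}\wh X\|_*\le\|T_l\wh X\|_*\le\|T_l^{1/2}\|_F\|T_l^{1/2}\wh X\|_F\le\Tr T_l-\tfrac12\langle T_l,I-\wh X\rangle .
\]
The pair $(H_1,H_2)$ is feasible, so $\sum_l\langle T_l,I-\wh X\rangle\le4\Delta'$. Therefore
\[
\delta\le\frac{C\Delta'}{KL_*d}\le CM^2\left(\sqrt{\frac{MK}{nd}}+\sqrt{\frac{M\log K}{Ld}}+\frac{M\log K}{Ld}\right)\to0 .
\]
This proves \eqref{eq:goal}.

\emph{Steps 2 and 3.} In both versions $\wh X$ lies in $\mathcal X$ and, given the labels, is independent of the blocks $A_{22}^{(l)}$. Condition on $\wh X$. Fix $l$, and abbreviate $A=A_{22}^{(l)}$, $P=P_{22}^{(l)}$ and $H=H_{2,c(l)}$. Since $(I-\wh X)^2\preceq I-\wh X$,
\[
\|\wh XP\wh X-P\|_F\le2\|(I-\wh X)P\|_F\le Cd\sqrt{K\delta}.
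\]
The matrix $P-\EE A$ is diagonal, so $\|\wh X(P-\EE A)\wh X\|_F\le\kappa\rho\sqrt{nb}=o(d\sqrt K)$. The columns of $\wh X$ have squared norms at most $b$. Lemma~\ref{lem:conc} with $\beta=2b$ and $x=2\log L$ shows that, with probability at least $1-1/L$, all layers satisfy
\[
\|\wh X(A-\EE A)\wh X\|_F\le Cb\bigl(\sqrt{nd\log L}+\log L\bigr)=o(d\sqrt K).
\]
Thus, with high probability, $\|\wh XA\wh X-P\|_F=o(d\sqrt K)$ uniformly in $l$. By the best rank-$K$ approximation property, $\|(I-\wh\Pi_l)P\|_F\le2\|\wh XA\wh X-P\|_F$. Hence
\[
\|\wh\Pi_l-H\|_F=\sqrt2\,\|(I-\wh\Pi_l)H\|_F\le Cd^{-1}\|(I-\wh\Pi_l)P\|_F=o(\sqrt K).
\]
By Lemma~\ref{lem:geom}, Step 3 joins exactly the pairs of layers that lie in one group. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

Put $\theta=Ld\to0$, and note that $\rho/K=d/n$ and $\rho L=\theta K/n\le\theta/\sqrt n$. Identify $[K]$ with $\ZZ_K$. For $s\in\ZZ_K^L$, define
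\[
B^{(l)}_{a,a'}=\rho\,I(a+a'=s_l).
\]
We first replace the model by one without community labels. We then reduce that model to a random graph on the layers, and show that this graph does not determine $c$.

\medskip
\noindent{\bf Step 1: removing the community labels.}
A slot $f=(l,i,j)$ can be an edge only if the labels of group $c(l)$ satisfy $z_i+z_j=s_l$. Let $I_f$ be the indicator of this equation. A cycle of $r\ge2$ distinct slots with successive layers $l_1,\dots,l_r$ is \emph{balanced} if $r$ is even and $\sum_k(-1)^ks_{l_k}=0$ in $\ZZ_K$.

Consider a connected multigraph of slots whose cycles are all balanced. Solving along a spanning tree shows that its equations have exactly $K$ solutions. They have the form $z_i=\pm x+h_i$, $x\in\ZZ_K$, with signs given by the bipartition. Call a further slot with both ends in this multigraph \emph{forced} if it closes a balanced cycle. The equation of a forced slot holds for every $x$. Adding it leaves the multigraph bipartite and solvable, so all cycles stay balanced. The equation of a slot that is not forced holds for at most two values of $x$.

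Fix $c$ and $s$, and let $\PP$ be the law of the network. Define a second law $\QQ$ by revealing the slots in a fixed order that does not depend on $c$ or $s$. At slot $f=(l,i,j)$, consider the multigraph of the earlier edges of group $c(l)$, and make $f$ an edge with probability
\[
q_f=\begin{cases}\rho/K&\text{if $i$ and $j$ lie in different components,}\\ \rho&\text{if $f$ is forced,}\\0&\text{otherwise.}\end{cases}
\]

\begin{proposition}\label{prop}
The total variation distance between $\PP$ and $\QQ$ tends to zero, uniformly in $c$ and $s$.
\end{proposition}

The proof is in Section~\ref{sec:suppl}. From now on we work under $\QQ$ and draw the $s_l$ independently and uniformly. It suffices to show that an estimator which knows $s$ is perfect with probability $o(1)$ on average over $s$.

\medskip
\noindent{\bf Step 2: reduction to a graph on the layers.}
Let $F$ contain each slot independently with probability $d/n$, and let $\eta_f$ be independent $\mathrm{Bernoulli}(\rho)$ variables. To generate $\QQ$, use $I(f\in F)$ in the first case of $q_f$ and $\eta_f$ in the second. Regard $F$ as a multigraph on $[n]$. Its expected number of cycles is at most $\sum_{k\ge2}\theta^k\to0$, so we may discard the event that $F$ is not a forest.

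When $F$ is a forest, call a slot $f$ a \emph{candidate} if it forms a balanced cycle with a path of earlier slots of $F$. Let $J_f$ be the set of layers on this cycle. The candidates do not depend on $c$. The observed network consists of $F$ and of the candidates $f$ for which $\eta_f=1$ and $c$ is constant on $J_f$.

For $l\ne l'$, let $N=N_{ll'}$ be the number of potential links between $l$ and $l'$ whose three earliest slots lie in $F$. Put $p=(1-\eps/2)M\log L/L$. Then
\[
\rho\,\EE N\le\rho\,\frac{n^4}{2}\Bigl(\frac dn\Bigr)^3=\frac{Kd^4}{2}\le(1-\eps/2)p .
\]
The variable $N$ is a sum of indicators of distinct three-slot paths. Given one such path, there are at most $Cn^k$ others that overlap it and have $k\le2$ new slots. Hence $\operatorname{Var}N\le C(1+d+d^2)\EE N\le C\,\EE N$. On the event $\rho N>p$ one has $N-\EE N\ge\eps N/2$ and $N\le\rho N^2/p$. Therefore
\begin{equation}\label{eq:heavy}
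\EE[\rho N\,I(\rho N>p)]\le\frac{4\rho^2}{\eps^2p}\operatorname{Var}N\le C\rho .
\end{equation}

Call a candidate \emph{regular} if its cycle is a potential link between layers $l\ne l'$ with $\rho N_{ll'}\le p$. Let $R$ be the union of the sets $J_f$ over all other candidates with $\eta_f=1$. We claim that
\begin{equation}\label{eq:R}
\EE|R|=o(L).
\end{equation}
By \eqref{eq:heavy}, links contribute at most $C\rho L^2=o(L)$. For the other cycles, fix the sequence of layers $l_1,\dots,l_{2k}$, read starting from $f$. The expected number of such candidates with $\eta_f=1$ is at most $n^{2k}(d/n)^{2k-1}\rho=Kd^{2k}$ times the probability, over $s$, that the sequence is balanced. There are two cases.

Suppose some layer occurs a different number of times at odd and at even positions. Its variable $s_l$ then has a nonzero integer coefficient of absolute value at most $k$ in the balance equation. The probability of balance is thus at most $k/K$. These sequences contribute at most $\sum_{k\ge1}2k^2\theta^{2k}=o(1)$ to $\EE|R|$.

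Otherwise, every layer occurs equally often at odd and even positions. For $k=1$ this is impossible, because the two slots are distinct. For $k=2$ the cycle is a link or uses a single layer, and single-layer cycles contribute at most $Kd^4L=O(\log L)$. For $k\ge3$, matching the first three odd positions to even positions shows that there are at most $k^3L^{2k-3}$ sequences. They contribute at most
\[
Kd^6L^3\sum_{k\ge3}2k^4\theta^{2k-6}\le C(Kd^4L)\theta^2=o(\log L).
\]
This proves \eqref{eq:R}.

For each pair $\{l,l'\}$, the vector of the $\eta_f$ over its regular candidates is nonzero with probability at most $p$. We can therefore generate this vector as $\zeta_{ll'}\eta'$, where $\zeta_{ll'}\sim\mathrm{Bernoulli}(p)$ and $\eta'$ is an independent vector which gives each nonzero value $1/p$ times its original probability. The $\zeta_{ll'}$ are independent of each other and of everything else. Let $\Gamma$ be the graph on $[L]$ that joins $l$ and $l'$ if $\zeta_{ll'}=1$ and $c(l)=c(l')$.

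Let $\Xi$ collect $s$, $F$, the vectors $\eta'$ and the $\eta_f$ of the nonregular candidates. Then $\Xi$ is independent of $(c,\Gamma)$ and determines $R$. (Set $R=\emptyset$ if $F$ is not a forest.) When $F$ is a forest, the network is a function of $(\Xi,\Gamma,c|_R)$. We give this triple to the estimator.

\medskip
\noindent{\bf Step 3: isolated layers.}
The posterior of $c$ is supported on the assignments $c'$ that agree with $c$ on $R$ and are constant on the components of $\Gamma$. On this set it is proportional to $(1-p)^{\sum_m\binom{L_m(c')}2}$.

With high probability, $|L_m-L/M|\le L^{2/3}$ for all $m$. The restriction of $\Gamma$ to group $m$ is then an Erd\H{o}s--R\'enyi graph with $pL_m\le(1-\eps/3)\log L_m$. The number of isolated vertices of such a graph tends to infinity in probability \cite{JLR}. The law of $\Gamma$ is invariant under permutations of the layers, and $R$ is independent of $\Gamma$. By \eqref{eq:R}, the expected fraction of isolated vertices that lie in $R$ is $o(1)$. So the number of isolated vertices outside $R$ also tends to infinity in probability.

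Moving one of these vertices from group $m$ to group $m'$ multiplies the posterior weight by $(1-p)^{L_{m'}-L_m+1}=1+o(1)$. Hence the posterior mass $\omega$ of the true assignment tends to zero in probability. A partition corresponds to at most $M!$ assignments. For every $\gamma>0$, the probability that an estimator is perfect is therefore at most $\Pr(\omega>\gamma)+M!\,\gamma$. Let $n\to\infty$ and then $\gamma\to0$. \qed

\subsection{Proof of Corollary~\ref{cor}}

With high probability, $Kd_*=(1+o(1))r_n$. In part (a) one has $Lr_n/K\to0$, so Theorems~\ref{th:links} and~\ref{th:lower} apply. The first claim of (b) follows from Theorem~\ref{th:lower}.

For the third claim, write $d=\omega_n\min(r_n/K,L^{-1/2})$ with $\omega_n\to\infty$. If $r_n/K\le(\omega_nL)^{-1/2}$, then $L\log L\ll K$ and Theorem~\ref{th:links} applies. Otherwise $Ld^2\ge\omega_n$ and $nd\gg n/L\gtrsim K\log L$, so Theorem~\ref{th:pool}(a) applies.

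If $r_n\le K\log K/L$, the second claim follows from the third. Otherwise $Ld\gg\log K$ and again $nd\gg K\log L$, so Theorem~\ref{th:pool}(b) applies. \qed

\subsection{Proofs of supplementary statements}\label{sec:suppl}

\noindent{\bf Proof of Lemma~\ref{lem:geom}.}
Let $1,\phi_1,\dots,\phi_{K-1}$ be an orthonormal basis of $L^2(\pi)$. Let $\xi_i$ be the vector with coordinates $1$ and $\phi_k(z^{(m)}(i))$, $k<K$, $m\in[M]$. These vectors are independent, $\EE\xi_i\xi_i^T=I$, and $\|\xi_i\|^2\le M/\min_k\pi_k\le MK/\underline c$. By the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp},
\[
\tfrac34\bar nI\preceq\sum_{i\in V_v}\xi_i\xi_i^T\preceq\tfrac54\bar nI,\qquad v=1,2,
\]
except with probability at most $4MK\exp(-n/(CMK))\to0$.

The indicator of community $k$ in group $m$ equals $\langle x,\xi_i\rangle$ for some $x$ with $\|x\|^2=\pi_k$. This gives the first claim. The second follows from $(H_v)_{ii}=\xi_i^T(\sum_j\xi_j\xi_j^T)^{-1}\xi_i$.

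For the third, let $y=(\langle x,\xi_i\rangle)_{i\in V_2}$, where $x$ is supported on the $K-1$ coordinates of group $m$. Any $y'$ in the range of $H_{2,m'}$ has coefficients supported on other coordinates. So $\|y-y'\|^2\ge\frac34\bar n\|x\|^2\ge\frac35\|y\|^2$. The vectors $y$ fill a $(K-1)$-dimensional subspace of the range of $H_{2,m}$. Hence $\|H_{2,m}-H_{2,m'}\|_F^2=2\|(I-H_{2,m'})H_{2,m}\|_F^2\ge\frac65(K-1)\ge K/2$. \qed

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:conc}.}
The increments of the Doob martingale of $S$ have the form $(\eta_f-\EE\eta_f)\delta_f$, where $\delta_f$ is predictable and $|\delta_f|\le\beta$. They are bounded by $\beta$, and their conditional variances sum to at most $\beta^2v$. Freedman's inequality \cite{Freedman} gives $\PP(S-\EE S>y)\le\exp\{-y^2/(2\beta^2v+2\beta y/3)\}$. Take $y=2\beta(\sqrt{vx}+x)$. \qed

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:star}.}
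The first bound is Jensen's inequality. With $D=\sum_i\eta_i$, one has $|W(\eta)|_1^2=D^2I(D\ge2)\le2D(D-1)$, which gives the second.

For $i\ne j$, put $D'=D-\eta_i-\eta_j$. Then $\EE W(\eta)_{ij}=p_ip_j\EE(1+D')^{-1}$, and so
\[
0\le\EE W(\eta)_{ij}-wp_ip_j\le p_ip_j\,\EE\frac{p_i+p_j}{(1+D')(2+D')}\le2\bar p\,\EE\frac{\eta_i\eta_j}{D(D-1)},
\]
with $0/0=0$. These terms sum to at most $2\bar p\,\PP(D\ge2)$. The diagonal contributes $w\sum_ip_i^2\le\bar p\sum_i\EE(\eta_i/D)=\bar p\,\PP(D\ge1)$. Finally, $\PP(D\ge1)\le\min(1,\mu)$. \qed

\medskip
To prove Proposition~\ref{prop}, we must show that the absent edges say little about the labels. The next lemma does this by a telescoping recursion of the kind used to prove correlation decay \cite{Weitz,GK}.

\begin{lemma}\label{lem:cavity}
Let $\theta\le1/288$. Consider a multigraph of slots on $[n]$ whose cycles are all balanced. Let $u_i$ be the size of the component of node $i$, and assume $\sum_ie^{u_i}\le8n$. Fix a solution on some of the components, containing $t\ge0$ nodes in total. For any set $\mathcal N$ of slots, let $\nu$ be the distribution on the solutions extending the fixed one, with weights proportional to $\prod_{f\in\mathcal N}(1-\rho I_f)$. Then, for every node $i$ that is not fixed and every $a\in\ZZ_K$, the number $y=K\nu(z_i=a)$ satisfies
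\begin{equation}\label{eq:cav}
y\le e^{u_i/2},\qquad|\log y|\le6\rho Lu_i(t+u_i+1).
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:cavity}.}
Since $|y-1|\le\max(1,y)|\log y|$ and $u(u+1)\le3e^{u/2}$, the bounds \eqref{eq:cav} imply
\begin{equation}\label{eq:cav2}
|y-1|\le18\rho L(t+1)e^{u_i}.
\end{equation}
We use induction on the number of components that are not fixed, for all $\mathcal N$ and all fixed values at once. Let $\mathcal C$ be the component of $i$, let $u=u_i$, and let $x\in\ZZ_K$ parametrize its solutions. Factors with both ends in $\mathcal C$ that do not depend on $x$ can be deleted without changing $\nu$.

Let $\varphi(x)\le1$ be the total weight with $\mathcal C$ fixed at $x$, divided by the same total with all factors touching $\mathcal C$ removed. The denominator does not depend on $x$. So $y=\varphi(x)/\bar\varphi$ for the $x$ corresponding to $a$, where $\bar\varphi$ is the average of $\varphi$.

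At most $unL$ slots touch $\mathcal C$. For uniform $x$ and any values of the other labels, each remaining equation holds with probability at most $2/K$. Since $1-\rho I_f\ge e^{-2\rho I_f}$, Jensen's inequality gives $\bar\varphi\ge e^{-4\theta u}$. This proves the first bound.

For the second, fix $\mathcal C$ at $x$ and restore the factors touching it one at a time. At most $Lu(t+u)$ of them have both ends fixed, and each changes the logarithm of the total weight by at most $2\rho$. Any other factor joins $\mathcal C$ to a node $j$ that is not fixed. (In the base case there are none.) It multiplies the total weight by $1-\rho\nu'(z_j=a')$ for some $a'$, where $\nu'$ is a distribution of the same kind with one more fixed component and $t+u$ fixed nodes. By \eqref{eq:cav2} for $\nu'$, the logarithm of this multiplier differs from $\log(1-\rho/K)$ by at most
\[
(2\rho/K)\cdot18\rho L(t+u+1)e^{u_j}.
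\]
Each $j$ occurs at most $uL$ times, and $\sum_je^{u_j}\le8n$. Hence $\log\varphi(x)$ is within
\[
(2+288\theta)\rho Lu(t+u+1)\le3\rho Lu(t+u+1)
\]
of a number that does not depend on $x$. The same is then true of $\log\bar\varphi$, and the second bound follows. \qed

\medskip
\noindent{\bf Proof of Proposition~\ref{prop}.}
Call a history of revealed slots \emph{good} if all cycles of edges within each group are balanced and $\sum_ie^{2\bar u_i}\le8n$. Here $\bar u_i$ is the size of the component of $i$ in the union of all revealed edges. Every initial segment of a good history is good.

Under $\QQ$, cycles within a group are always balanced. In the construction of Step 2, each component of the network lies within a component of $F$. Counting trees, the component of a given node in $F$ has at least $u$ nodes with probability at most
\[
\binom{n-1}{u-1}u^{u-2}(\theta/n)^{u-1}\le e^u\theta^{u-1}.
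\]
Thus $\EE_{\QQ}\sum_i(e^{2\bar u_i}-e^2)\le C\theta n$. As $e^2<8$, the complete history is good with $\QQ$-probability $1-O(\theta)$.

Let $p_f$ be the conditional $\PP$-probability that $f=(l,i,j)$ is an edge, given a good history. The posterior of the labels of group $c(l)$ is the distribution $\nu$ of Lemma~\ref{lem:cavity}, with $t=0$ and with $\mathcal N$ the revealed non-edges of that group. So $p_f=\rho\,\nu(I_f=1)$. Write $\mathrm{kl}$ for the Kullback--Leibler divergence between Bernoulli laws. There are three cases.

\begin{itemize}
\item If $f$ is forced, then $p_f=q_f$.
\item If $i$ and $j$ lie in one component and $f$ is not forced, then $q_f=0$. By \eqref{eq:cav}, $\mathrm{kl}(q_f,p_f)\le2p_f\le4(d/n)e^{u_i/2}$.
\item If $i$ and $j$ lie in different components, condition on the labels in the component of $j$ and apply \eqref{eq:cav} with $t=u_j$. This gives $|\log(p_f/q_f)|\le18\rho Lu_i^2u_j$. The bound is uniformly $o(1)$, since $u_i,u_j\le\log(8n)$ and $\rho L\le n^{-1/2}$. Hence
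\[
\mathrm{kl}(q_f,p_f)\le\frac{(q_f-p_f)^2}{p_f(1-p_f)}\le C\,\frac dn\,(\rho L)^2u_i^4u_j^2 .
\]
\end{itemize}

Let $\PP'$ be the law that uses $p_f$ after good histories and $q_f$ otherwise. Along any realization, bound the sizes $u_i$ at good steps by the sizes $\bar u_i$ at the last good step. The sum of the divergences over the good steps is then at most
\[
\frac{4Ld}{n}\sum_i\bar u_ie^{\bar u_i/2}+\frac{CLd}{n}(\rho L)^2\sum_i\bar u_i^4\sum_j\bar u_j^2\le C\theta+C\theta^3K^2/n\le C\theta .
\]
By the chain rule and Pinsker's inequality, $\mathrm{TV}(\QQ,\PP')\le C\sqrt\theta$. The laws $\PP$ and $\PP'$ agree on good complete histories. Therefore $\mathrm{TV}(\PP,\PP')\le\PP'(\text{not good})\le C\sqrt\theta$, which completes the proof. \qed

\end{document}
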